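# A Short Proof of Global Linear Convergence for Feasible Descent Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin (2014) proved that feasible descent methods converge linearly from the first iteration on a class of problems that are not strongly convex, including the dual of SVM. Their proof and its later simplifications describe the optimal set and then estimate the distance to it by Hoffman's bound. We show that neither step is needed. It is enough to take one shortest feasible direction at the current iterate, whose length is controlled by linear algebra alone. The resulting proof is self-contained, takes about a page, and gives an explicit rate at least as good as the original one.

**Keywords:** linear convergence, feasible descent methods, feasible directions, convex optimization

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ f(x),\qquad f(x)\equiv g(Ex)+b^\top x, \tag{1}$$

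in which $g$ is strongly convex and $\mathcal X$ is a polyhedron. The matrix $E$ may have a non-trivial kernel, so $f$ need not be strongly convex. A standard instance is the dual of L1-loss SVM,

$$\min_{x\in[0,C]^l}\ \tfrac12\|Ex\|^2-\mathbf 1^\top x, \tag{2}$$

where the columns of $E$ are the training instances multiplied by their labels.

Luo and Tseng (1993) introduced feasible descent methods, a class containing gradient projection and cyclic coordinate descent, and proved that they eventually converge linearly on (1). Wang and Lin (2014, Theorem 2.8) obtained an explicit rate valid at every iteration. Most of their effort goes into the error bound

$$\operatorname{dist}(x,\mathcal X^*)\le\kappa\|\nabla^+f(x)\|,\qquad \nabla^+f(x)\equiv x-[x-\nabla f(x)]^+_{\mathcal X}, \tag{3}$$

on the initial sublevel set. Here $\mathcal X^*$ is the optimal set and $[\cdot]^+_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$.

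The simplest earlier proof that we know replaces (3) by quadratic growth. It is due to Necoara et al. (2019, Theorem 10 and Section 5.3); see also Beck and Shtern (2017) and Ma et al. (2016). It has four steps:

1. Show that $Ex$ and $b^\top x$ are constant on $\mathcal X^*$, so that $\mathcal X^*$ is a polyhedron.
2. Apply the theorem of Hoffman (1952), which is quoted without proof, to bound $\operatorname{dist}(x,\mathcal X^*)$ by the errors in $Ex$ and $b^\top x$.
3. Bound these errors by strong convexity.
4. Combine the result with the descent conditions.

We remove the first two steps. Fix any one solution $x^*$, and recall that $f(x)-f(x^*)\le-\nabla f(x)^\top(x^*-x)$. The derivative $\nabla f(x)^\top h$ depends on $h$ only through $Eh$ and $b^\top h$. We may therefore replace $x^*-x$ by the shortest *feasible direction* $h$ with the same two images. The point $x+h$ need not be optimal, or even feasible. The shortest such $h$ is the least-norm solution of a system of linear equations, so a pseudoinverse bounds its length. No description of $\mathcal X^*$, projection onto it, or distance to it enters the argument.

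Several ingredients come from earlier work. Lemma 4.2 is a variant of step 3, and its treatment of the linear term is that of Wang and Lin (2014) and Beck and Shtern (2017). Testing stationarity at the new iterate follows Luo and Tseng (1993) and Attouch et al. (2013). Least-norm preimages in tangent cones were used by Peña et al. (2021, Section 2.2) and Gutman and Peña (2021) to characterize sharp Hoffman constants, so our constant $H$ below is of a known kind. Estimates of Hoffman constants by submatrices are also classical (Klatte and Thiere, 1995). These works go on from directions or submatrices to distances. Our contribution is to observe that the convergence theorem needs only the elementary statement about directions.

Other related studies have different aims. Karimi et al. (2016), Bolte et al. (2017), and Drusvyatskiy and Lewis (2018) relate error bounds, growth conditions, and Łojasiewicz inequalities to one another. Chaudhry et al. (2026) restrict Hoffman constants to the region visited by an algorithm. Gladin and Ibodova (2026) study global rates specific to cyclic coordinate descent on SVM duals.

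Section 2 states the results and Section 3 gives examples. The whole convergence proof is in Sections 4 and 5.1, and Section 5.2 compares our constant with the original one. Section 6 concludes. Appendix A, which the proof does not use, shows that (3) can also be recovered.

## 2. Main Results

Throughout, $\mathcal X\subseteq\mathbb R^l$ is non-empty, closed, and convex, and $f$ has the form (1). The gradient $\nabla f$ is $\rho$ Lipschitz continuous on $\mathcal X$. The function $g$ is differentiable, and for some $\sigma>0$,

$$\sigma\|t-t'\|^2\le(\nabla g(t)-\nabla g(t'))^\top(t-t'),\quad\forall t,t'\in E\mathcal X. \tag{4}$$

The two settings of Wang and Lin (2014) can then be written as follows.

**Assumption 2.1** *$E$ is the identity and $b=0$. That is, $f$ itself is $\sigma$ strongly convex.*

**Assumption 2.2** *$\mathcal X=\{x\mid Ax\le d\}$, possibly unbounded, and (1) has a solution.*

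A solution also exists under Assumption 2.1, because $f$ is then coercive on $\mathcal X$. In either case we fix one solution $x^*$ and put

$$f^*\equiv f(x^*),\qquad G\equiv\|\nabla g(Ex^*)\|,\qquad B\equiv\begin{pmatrix}E\\ b^\top\end{pmatrix}.$$

**Definition 2.3 (Feasible Descent Method)** *Starting from $x^0\in\mathcal X$, such a method produces iterates with*

$$x^{r+1}=[x^r-\omega_r\nabla f(x^r)+e^r]^+_{\mathcal X}, \tag{5}$$

$$\|e^r\|\le\beta\|x^r-x^{r+1}\|, \tag{6}$$

$$f(x^r)-f(x^{r+1})\ge\gamma\|x^r-x^{r+1}\|^2, \tag{7}$$

*where $\beta$, $\gamma$, and $\omega\equiv\inf_r\omega_r$ are positive.*

A vector $h$ is a *feasible direction* at $x\in\mathcal X$ if $x+\tau h\in\mathcal X$ for all small $\tau>0$.

**Definition 2.4 (Lift)** *A lift at $x\in\mathcal X$ is a feasible direction $h$ at $x$ with $Bh=B(x^*-x)$. Let $H\ge0$ be the least constant such that every $x\in\mathcal X$ has a lift with*

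$$\|h\|\le H\|B(x-x^*)\|. \tag{8}$$

The vector $x^*-x$ is always a lift. Under Assumption 2.1 it is the only one, and $H\le1$. Under Assumption 2.2, Lemma 4.1 shows that $H$ exists and bounds it explicitly. With any $M\ge f(x^0)-f^*$, define

$$L\equiv\rho+\frac{1+\beta}{\omega},\qquad
K\equiv\begin{cases}1/\sigma&\text{if } b=0,\\ \max\{(1+2G^2)/\sigma,\ 2M\}&\text{otherwise.}\end{cases} \tag{9}$$

**Theorem 2.5 (Global Linear Convergence)** *Under Assumption 2.1 or 2.2, every feasible descent method satisfies*

$$f(x^{r+1})-f^*\le\frac{\psi}{\psi+\gamma}\,\bigl(f(x^r)-f^*\bigr),\quad\forall r\ge0, \tag{10}$$

*where $\psi\equiv KH^2L^2$.*

Wang and Lin express their rate through the number

$$\theta\equiv\sup\left\{\|(u,v)\|\ \middle|\ \begin{array}{l}\|A^\top u+B^\top v\|=1,\ u\ge0,\text{ and the rows of }A,B\\ \text{with non-zero coefficients are linearly independent}\end{array}\right\}, \tag{11}$$

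which we read as $0$ if the set is empty. Their constants for (3), the first of which is due to Pang (1987), are

$$\kappa=\begin{cases}
(1+\rho)/\sigma&\text{under Assumption 2.1,}\\[2pt]
\theta^2(1+\rho)\left(\frac{1+2G^2}{\sigma}+4M\right)+2\theta\|\nabla f(x^*)\|&\text{under Assumption 2.2,}\\[2pt]
\theta^2(1+\rho)/\sigma&\text{under Assumption 2.2 with } b=0.
\end{cases} \tag{12}$$

They also give the last value, with $\theta$ computed from $A$ and $E$, when $\mathcal X=\mathbb R^l$. This case reduces to $b=0$: the equation $\nabla f(x^*)=0$ gives $b=-E^\top\nabla g(Ex^*)$, so the linear term can be absorbed into $g$ without changing $\sigma$.

**Corollary 2.6 (Wang and Lin 2014, Theorem 2.8)** *For each $\kappa$ in (12), let*

$$\phi\equiv(\rho+a)(1+\kappa a),\qquad\text{where } a\equiv\frac{1+\beta}{\min(1,\omega)}. \tag{13}$$

*Then $\psi\le\phi$. In particular, (10) holds with $\phi$ in place of $\psi$.*

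## 3. Examples

Neither example is used in the proofs.

### 3.1 A Lift Need Not Reach the Optimal Set

Let $f(x)=x_1^2/2$ and $\mathcal X=\{x\in\mathbb R^2\mid x_1\ge\eta|x_2|\}$ with a small $\eta>0$. The only solution is $0$, and the interior point $x=(2\eta,1)$ is at distance more than $1$ from it. Nevertheless, $h=(-2\eta,0)$ is a lift at $x$ of length $2\eta$. The point $x+h$ is infeasible. A proof through Hoffman's bound must account for the constraints that block the way from $x$ to $x+h$, whereas a lift ignores them.

### 3.2 The Rate for Dual SVM

Consider (2) with columns of unit length and $x^0=0$. Exact cyclic coordinate descent is a feasible descent method with $\omega_r=1$, $\beta=1+\rho\sqrt l$, and $\gamma=1/2$ (Luo and Tseng, 1993; Wang and Lin, 2014). Here $\sigma=1$ and

$$0\ge f^*=\tfrac12G^2-\mathbf 1^\top x^*\ge\tfrac12G^2-Cl.$$

Thus $G^2\le2Cl$, we may take $M=Cl$, and $K\le1+4Cl$. Section 5.2 shows that $H\le\theta$, so for $Cl\ge1$,

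$$\psi\le\theta^2(1+4Cl)(2+\rho+\rho\sqrt l)^2=O(\rho^2\theta^2Cl^2).$$

The corresponding estimate in Wang and Lin (2014, Section 3.4) is $\phi=O(\rho^3\theta^2Cl^2)$.

## 4. Two Lemmas

The proof compares the quantity

$$D(x)\equiv\nabla f(x)^\top(x-x^*)$$

with the residual $\|B(x-x^*)\|$. The first lemma supplies a short lift, which will bound $D(x)$ above by a multiple of the step length times the residual. The second bounds $D(x)$ below by a multiple of the squared residual. We write $A_J$ for the rows of $A$ indexed by $J$, and $\dagger$ for the Moore–Penrose pseudoinverse.

**Lemma 4.1 (Short Lifts)** *Under Assumption 2.2, every $x\in\mathcal X$ has a shortest lift, and*

$$H\le\max_J\left\|\begin{pmatrix}A_J\\ B\end{pmatrix}^{\dagger}\right\|,$$

*where $J$ ranges over the finitely many sets of row indices of $A$.*

**Proof** Let $I$ index the constraints active at $x$. The lifts at $x$ are the solutions of

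$$A_Ih\le0,\qquad Bh=B(x^*-x). \tag{14}$$

They form a non-empty closed set, so there is a shortest one, $h$. Let $J\equiv\{i\in I\mid A_ih=0\}$. If $A_Jk=0$ and $Bk=0$, then $h+\tau k$ solves (14) for all small $\tau$ of either sign, so minimality gives $h^\top k=0$. Hence $h$ is orthogonal to the kernel of $N\equiv\binom{A_J}{B}$. Therefore $h=N^\dagger Nh$, and $\|Nh\|=\|Bh\|=\|B(x-x^*)\|$. ■

**Lemma 4.2** *If $x\in\mathcal X$ and $f(x)-f^*\le M$, then $\|B(x-x^*)\|^2\le K\,D(x)$.*

**Proof** Let $z\equiv x-x^*$ and $m\equiv\nabla f(x^*)^\top z$. Optimality and convexity give $0\le m\le f(x)-f^*\le M$, and (4) gives

$$\sigma\|Ez\|^2+m\le D(x).$$

This settles the case $b=0$. Otherwise, $b^\top z=m-\nabla g(Ex^*)^\top Ez$, so $\|Bz\|^2$ equals

$$\|Ez\|^2+\bigl(m-\nabla g(Ex^*)^\top Ez\bigr)^2\le(1+2G^2)\|Ez\|^2+2m^2\le K\bigl(\sigma\|Ez\|^2+m\bigr). \tag{15}$$

■

## 5. Proofs of the Main Results

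### 5.1 Proof of Theorem 2.5

The first-order optimality condition for a projection $p=[y]^+_{\mathcal X}$ is

$$(y-p)^\top h\le0\quad\text{for every feasible direction } h \text{ at } p. \tag{16}$$

Write $x\equiv x^{r+1}$ and $\delta\equiv\|x^r-x\|$. For every feasible direction $h$ at $x$, (5) and (16) give $-\omega_r\nabla f(x^r)^\top h\le(x-x^r-e^r)^\top h$. By (6) and $\|\nabla f(x)-\nabla f(x^r)\|\le\rho\delta$,

$$-\nabla f(x)^\top h\le L\delta\|h\|. \tag{17}$$

Now let $h$ be a lift at $x$ satisfying (8). Because $\nabla f(x)^\top h=\nabla g(Ex)^\top Eh+b^\top h$ depends only on $Bh$, we have $D(x)=-\nabla f(x)^\top h$. Also $f(x)-f^*\le M$ by (7). Hence (17), (8), and Lemma 4.2 give

$$D(x)\le L\delta\|h\|\le L\delta H\|B(x-x^*)\|\le L\delta H\sqrt{K\,D(x)}.$$

Thus $D(x)\le\psi\delta^2$. By convexity and (7),

$$f(x^{r+1})-f^*\le D(x)\le\psi\delta^2\le\frac\psi\gamma\bigl(f(x^r)-f(x^{r+1})\bigr),$$

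which rearranges to (10). ■

### 5.2 Proof of Corollary 2.6

Linear convergence with an explicit rate is now proved, and it remains to compare constants. Because $\theta$ is defined by non-negative multipliers, this comparison uses the textbook Farkas–Carathéodory theorem (Schrijver, 1986, Theorem 7.1):

*A vector $y$ is a non-negative combination of linearly independent vectors among $a_1,\dots,a_n$, unless some $k$ has $y^\top k>0$ and $a_i^\top k\le0$ for all $i$.*

Under Assumption 2.2, take $h$ and $J$ from the proof of Lemma 4.1. No $k$ has $A_Jk\le0$, $Bk=0$, and $h^\top k<0$, since $h+\tau k$ would be a shorter lift for small $\tau>0$. Apply the theorem to $y=-h$ and the rows of $A_J$, $B$, and $-B$. It gives $-h=A_J^\top u+B^\top v$, where $u\ge0$ and the rows used are linearly independent. By $A_Jh=0$ and (11),

$$\|h\|^2=-v^\top Bh\le\theta\|h\|\|Bh\|.$$

So $H\le\theta$. Since $H\le1$ under Assumption 2.1, every $\kappa$ in (12) satisfies $\kappa\ge(1+\rho)KH^2$. Finally, $a\ge1$ gives $L\le\rho+a\le(1+\rho)a$, and therefore

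$$\psi=KH^2L^2\le(\rho+a)\,\kappa a\le\phi.$$

■

## 6. Discussions and Conclusions

The theorem of Wang and Lin follows from one least-norm problem and one application of strong convexity. The proof treats both assumptions together, and it allows unbounded polyhedra and an arbitrary linear term.

At each iteration, the geometry of $\mathcal X$ enters only through the feasible directions at $x^{r+1}$. For example, if $x^{r+1}$ is an interior point, then $B^\dagger B(x^*-x^{r+1})$ is a lift. That iteration then satisfies (10) with $\|B^\dagger\|$ in place of $H$, even if $\mathcal X$ is not polyhedral. The worst-case constant $H$, like $\theta$, may still be large and hard to compute.

## Appendix A. Error Bounds

The results above do not depend on this appendix. We first show that the rate in Corollary 2.6 holds for *any* valid error bound constant, by the argument of Luo and Tseng (1993).

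**Proposition A.1** *If (3) holds at $x^r$ with some $\kappa\ge0$, then iteration $r$ satisfies (10) with the corresponding $\phi$ of (13) in place of $\psi$.*

**Proof** Let $s\equiv x^r-x^{r+1}$, $w\equiv(s+e^r)/\omega_r$, and $q\equiv\nabla^+f(x^r)$. Apply (16) at each of the projections $x^r-s$ and $x^r-q$, in the direction of the other:

$$(w-\nabla f(x^r))^\top(s-q)\le0,\qquad(q-\nabla f(x^r))^\top(q-s)\le0.$$

Their sum is $(q-w)^\top(q-s)\le0$, which is equivalent to $\|2q-s-w\|\le\|s-w\|$. Hence

$$\|q\|\le\tfrac12\bigl(\|s+w\|+\|s-w\|\bigr)\le\max(1,1/\omega_r)\|s\|+\|e^r\|/\omega_r\le a\|s\|.$$

By (3), some solution $\bar x$ has $\|\bar x-x^{r+1}\|\le(1+\kappa a)\|s\|$. Convexity and (17) with $h=\bar x-x^{r+1}$ give $f(x^{r+1})-f^*\le\phi\|s\|^2$. Now apply (7). ■

Lifts also yield the error bound itself, with constants no larger than those in (12). The passage from directions to distances below is a penalty argument in the manner of Ioffe (1979). The remaining estimates adapt those of Wang and Lin (2014, Section 4).

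**Proposition A.2** *Under Assumption 2.1 or 2.2, (3) holds for all $x\in\mathcal X$ with $f(x)-f^*\le M$, where*

$$\kappa=(1+\rho)KH^2+2H\|\nabla f(x^*)\|.$$

*If $b=0$, the second term can be dropped.*

**Proof** For $\lambda>H$, let $y$ minimize $\|y-x\|+\lambda\|B(y-x^*)\|$ over $\mathcal X$. If $h$ is a lift at $y$ satisfying (8), then moving to $y+\tau h$ for small $\tau>0$ changes this objective by at most $\tau(H-\lambda)\|B(y-x^*)\|$. So $By=Bx^*$, and comparison with the value at $x$ gives $\|y-x\|\le\lambda\|B(x-x^*)\|$.

Letting $\lambda\downarrow H$, we see that the point of $\{y\in\mathcal X\mid By=Bx^*\}$ nearest to $x$ is within $H\|B(x-x^*)\|$ of $x$. This point is optimal, and taking it as $x^*$ changes none of the constants. We may thus assume that $z\equiv x-x^*$ satisfies $\|z\|\le H\|Bz\|$.

Let $c\equiv\nabla f(x^*)$ and $q\equiv\nabla^+f(x)$. By (16) at $x-q$, we have $(\nabla f(x)-q)^\top(z-q)\le0$. With (4), this gives

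$$\sigma\|Ez\|^2+c^\top(z-q)\le(z+\nabla f(x)-c)^\top q\le(1+\rho)\|z\|\|q\|. \tag{18}$$

Here $c^\top(z-q)\ge0$ because $x-q\in\mathcal X$. Let $m\equiv\min\{M,c^\top(z-q)\}$. Since $c^\top z\in[0,M]$, we have $|c^\top z-m|\le\|c\|\|q\|$. If $b\ne0$, then (15), which is valid for every $m\in[0,M]$, combines with (18) to give

$$\|Bz\|\le\sqrt{K(1+\rho)\|z\|\|q\|}+\|c\|\|q\|.$$

If $b=0$, then (18) gives the same bound without the last term. By the inequality of arithmetic and geometric means,

$$\|z\|\le H\|Bz\|\le\tfrac12\|z\|+\tfrac12(1+\rho)KH^2\|q\|+H\|c\|\|q\|,$$

again without the last term if $b=0$. The result follows from $\operatorname{dist}(x,\mathcal X^*)\le\|z\|$. ■

## References

Hedy Attouch, Jérôme Bolte, and Benar Fux Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

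Amir Beck and Shimrit Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164:1–27, 2017.

Jérôme Bolte, Trong Phong Nguyen, Juan Peypouquet, and Bruce W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

Faris Chaudhry, Anthea Monod, and Keisuke Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence, 2026. arXiv:2604.17067.

Dmitriy Drusvyatskiy and Adrian S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43(3):919–948, 2018.

Egor Gladin and Eva Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals, 2026. arXiv:2609.39240.

David H. Gutman and Javier F. Peña. The condition number of a function relative to a set. *Mathematical Programming*, 188:255–294, 2021.

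Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

Alexander D. Ioffe. Regular points of Lipschitz functions. *Transactions of the American Mathematical Society*, 251:61–69, 1979.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *Proceedings of ECML PKDD*, 2016.

Diethard Klatte and Gisbert Thiere. Error bounds for solutions of linear equations and inequalities. *Zeitschrift für Operations Research*, 41:191–214, 1995.

Zhi-Quan Luo and Paul Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

Chenxin Ma, Rachael Tappenden, and Martin Takáč. Linear convergence of randomized feasible descent methods under the weak strong convexity assumption. *Journal of Machine Learning Research*, 17:1–24, 2016.

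Ion Necoara, Yurii Nesterov, and François Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019. arXiv:1504.06298.

Jong-Shi Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12(3):474–484, 1987.

Javier Peña, Juan C. Vera, and Luis F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Mathematical Programming*, 187:79–109, 2021. arXiv:1905.02894.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Po-Wei Wang and Chih-Jen Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.
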